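# Causal Inference without Slow Variation: Testing Gaussian Time-Varying Filter Models from One Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model built from time-varying linear filters and stationary Gaussian noise can reveal causal direction through nonstationarity. The existing procedure for this model estimates the filters, and so needs them to vary slowly. We show that slow variation is unnecessary, and we determine how much it helps. We consider zero-mean Gaussian processes whose covariance is bounded above and below and decays exponentially in the lag. For any given causal graph and filter order, we construct a test from one trajectory of length $T$ that is valid even when the filters change at every step. Up to logarithmic factors, it rejects every such process whose Kullback–Leibler rate from the model exceeds $T^{-\beta(\alpha)}$. Here $\alpha\in[0,1]$ is the unknown Hölder exponent of the covariance in time, $\beta(\alpha)=1/4+\alpha$ for $\alpha\le 1/4$, and $\beta(\alpha)=4\alpha/(4\alpha+1)$ otherwise. The exponent is optimal whenever some, but not all, nodes are exogenous with unrestricted Gaussian law, as in the bivariate model. We also treat unknown networks with bounded in-degree and independent, possibly nonstationary roots. For all but a vanishing fraction of edge gains, a polynomial-time algorithm returns, with high probability, no false edge and every sufficiently nonstationary edge.

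## I. Introduction

A joint distribution rarely determines a causal graph, and much of causal discovery is a search for restrictions under which it does. Standard examples are non-Gaussian noise [2], nonlinear mechanisms [3] and equal noise variances [4]. Du and Xiang [1] proposed a restriction for time series: the effect is a time-varying linear filter of the cause, plus stationary Gaussian noise. Regression in the wrong direction typically leaves a nonstationary residual, so even instantaneous effects can be oriented.

Their identifiability results concern the law of the process. An observer has a single trajectory, and hence one sample for each value of the filter. This gap is bridged in [1] by assuming slow variation and estimating the filter from evolutionary spectra, and the resulting procedure is assessed experimentally. For networks, [1] also assumes a non-cancellation condition and stationary roots. It describes the case of nonstationary roots as seemingly intractable.

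Other work on changing mechanisms also restricts how they change. The mechanisms depend smoothly on time or on a covariate [5], [6], are fixed within known domains [7], take finitely many values [8], [9], or have autoregressive coefficients [10]. See [11] for a recent review. The closest testing result is due to Kotekal and Kundu [12]. In regression with a smooth mean and independent Gaussian errors, they test constancy of an arbitrary variance profile, and they find that smoothness of the variance helps only beyond Hölder exponent $1/4$. In our problem the regression coefficients are themselves arbitrary, the data are dependent, and independence of the noise must also be tested.

This paper makes three contributions, all for Gaussian processes with covariance bounded above and below and for filters of bounded order.

First, when correlations decay exponentially, we test the model of [1] for any directed acyclic graph (DAG), with no condition on how the filters change. Every graph that fails at a positive information rate is eventually rejected. The test also adapts to unknown smoothness.

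Second, we prove that its separation rate is minimax optimal up to logarithms, from arbitrary to Lipschitz variation, when some but not all nodes are exogenous. Above smoothness $1/4$ the exponent is the classical one of nonparametric testing [13]. Below $1/4$ it follows a different law, which to our knowledge is new.

Third, we recover unknown networks with nonstationary roots. Instead of assuming non-cancellation, we prove a quantitative form of it for most edge gains.

Several ideas are borrowed. Conditioning on parents being zero is the population device of [1, Assumption 1], where it is considered hard to evaluate. Regressors near zero are also used in random coefficient models [14]. We evaluate this conditioning with the sinc kernel, which is known to give nearly parametric rates for normal mixtures [15]. The quadratic statistics and the lower bound above smoothness $1/4$ follow Ingster's method [13]. Intersecting accepted parent sets comes from invariant causal prediction [16].

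Section II states the model and the minimax theorems. Section III constructs the test, and Section IV treats unknown networks. The longer proofs are in the appendices.

### A. Notation

All processes are zero-mean, jointly Gaussian and indexed by $\mathbb Z$. With $\mathsf B$ the lag operator, a filter of order at most $p$ is $\Phi_t(\mathsf B)=\sum_{u=0}^p\phi_{t,u}\mathsf B^u$. We observe $\boldsymbol X_t=(X^1_t,\dots,X^d_t)$ for $1\le t\le T$, and call each $X^j_t$ a *coordinate*. If $P$ is the law of the process, $P_T$ is the law of the observations. Put

$$L=\lceil\log^2T\rceil,\qquad I=\{L+1,\dots,T-L\},\qquad n=|I|.$$

For a sequence $x=(x_t)_{t\in I}$, write $\bar x$ for its average, $\|x\|^2=\overline{x^2}$, and $\operatorname{var}(x)=\|x-\bar x\|^2$. Thus $\operatorname{var}$ measures variation over time, while $\operatorname{Var}$ is the variance of a random variable. Positive constants $c,C$ may change from line to line and never depend on $T$. In proofs, $T$ is sufficiently large.

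## II. Model Identifiability from One Trajectory

### A. Time-varying filters with stationary noise

**Definition 1.** Let $\mathcal G$ be a DAG on $\{1,\dots,d\}$, let $\mathcal E$ be a subset of its roots, and fix $p\ge0$. The model $\mathcal M(\mathcal G,\mathcal E)$ consists of the laws satisfying

$$X^j_t=\sum_{k\in PA(j)}\Phi^{k\to j}_t(\mathsf B)X^k_t+N^j_t,\qquad j\notin\mathcal E. \tag{1}$$

The filters have order at most $p$, and each noise process $\{N^j_t\}$ is stationary. The noise processes and the vector process $\{X^{\mathcal E}_t\}$ are mutually independent. The nodes in $\mathcal E$ are *exogenous*: their joint Gaussian law is unrestricted.

The bivariate model of [1] has $\mathcal G=(x\to y)$ and $\mathcal E=\{x\}$, and its network model has $\mathcal E=\varnothing$. We do not require invertible filters.

The failure of a model is measured by the Kullback–Leibler rate

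$$\kappa_T(P)=\frac1T\inf_{Q\in\mathcal M(\mathcal G,\mathcal E)}\mathrm{KL}(P_T\,\|\,Q_T).$$

This is the expected log-likelihood per step that the model still loses after its filters have been chosen optimally at every time.

For $\Lambda\ge1$ and $\alpha\in[0,1]$, let $\mathcal P_T(\alpha,\Lambda)$ be the class of laws with the following properties.

**(A1)** The covariance matrix of every finite set of coordinates has its eigenvalues in $[1/\Lambda,\Lambda]$.

**(A2)** $|\operatorname{Cov}(X^j_t,X^k_{t+h})|\le\Lambda e^{-|h|/\Lambda}$ for all $j,k,t,h$.

**(A3)** Whenever all four times lie in $[1,T]$,
$$|\operatorname{Cov}(X^j_t,X^k_{t+h})-\operatorname{Cov}(X^j_{t'},X^k_{t'+h})|\le2\Lambda(|t-t'|/T)^\alpha .$$

Only (A3) expresses slow variation. For $\alpha=0$ it follows from (A1) and imposes nothing.

### B. Identifiability

Let $s$ bound the in-degree of $\mathcal G$, and set $m=2s(p+1)$ and $\ell=(\log T)^{2m+5}$. Define

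$$\beta(\alpha)=\begin{cases}\dfrac14+\alpha,&0\le\alpha\le\dfrac14,\\[2mm] \dfrac{4\alpha}{4\alpha+1},&\dfrac14\le\alpha\le1.\end{cases}$$

**Theorem 1.** *Algorithm 1 below uses neither $\alpha$ nor $\Lambda$. For $T\ge T_0(d,p,\Lambda)$ it has the following properties.*

*(I) If $P\in\mathcal M(\mathcal G,\mathcal E)$ satisfies (A1) and (A2), it accepts with probability at least $1-T^{-2}$.*

*(II) If $P\in\mathcal P_T(\alpha,\Lambda)$ for some $\alpha\in[0,1]$ and $\kappa_T(P)\ge\ell^4T^{-\beta(\alpha)}$, it rejects with probability at least $1-T^{-2}$.*

The exponent cannot be improved, even by a test that knows $\alpha$ and need only be valid under laws of that smoothness.

**Theorem 2.** *Suppose that $\mathcal E$ contains some but not all nodes, and that $\Lambda$ exceeds an absolute constant. Let $\alpha\in[0,1]$ and $0<\varepsilon_T=o(T^{-\beta(\alpha)})$. Every sequence of tests satisfies*

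$$\liminf_{T\to\infty}\Big[\sup_{P\in\mathcal M(\mathcal G,\mathcal E)}P(\text{reject})+\sup_{\kappa_T(P)\ge\varepsilon_T}P(\text{accept})\Big]\ge1,$$

*where both suprema are restricted to $\mathcal P_T(\alpha,\Lambda)$.*

The proofs are in Appendices A and B. Theorem 1 with $\alpha=0$ and the Borel–Cantelli lemma give the following.

**Corollary 1.** *Let $P$ satisfy (A1) and (A2). Almost surely, for all large $T$, Algorithm 1 accepts every $(\mathcal G,\mathcal E)$ whose model contains $P$ and rejects every one with $\liminf_T\kappa_T(P)>0$. In particular, one trajectory determines the direction in the bivariate model whenever the backward model of order $p$ fails at a positive rate.*

**Example 1.** Let $Y_t=\phi_tX_t+N_t$, where $X$ and $N$ are independent standard white noises and $(\phi_t)$ is any bounded sequence. In general no $\phi_t$ can be estimated consistently. However, $\operatorname{Var}(X_t\mid Y_t)=1/(1+\phi_t^2)$. By (4) below, the test rejects $y\to x$ with high probability once $\operatorname{var}(\phi^2)\ge\ell^4T^{-1/2}$, and it accepts $x\to y$.

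**Remark 1.** The line $1/4+\alpha$ is the tangent to $4\alpha/(4\alpha+1)$ at $\alpha=1/4$. The classical exponent vanishes at $\alpha=0$, while the tangent does not. The proofs explain its form. An undetectable fluctuation of size $T^{-1/4}$ in the noise variance can combine with a fluctuation of size $T^{-\alpha}$ in an exogenous variance. Together they hide a squared correlation equal to their product.

**Remark 2.** Our proofs rely on Gaussianity. The logarithmic factors are large and have not been optimized. We report no experiments and make no claim about moderate sample sizes.

## III. Model Testing

### A. Conditioning on zero

Setting the inputs of a filter to zero removes the filter, whatever its coefficients are. We therefore pool all times and examine the pooled law near zero inputs.

A *probe* $(U_t,V_t,V'_t)_{t\in I}$ is obtained by shifting a fixed pattern of coordinates, with time offsets in $[-L,L]$. The vector $U_t$ lists at most $m$ distinct coordinates. The variable $V_t$ is a coordinate or a sum of two, and $V'_t$ is an optional further coordinate. No coordinate of $V_t$ or $V'_t$ occurs in $U_t$.

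Let $w_t$ be the density of $U_t$ at zero, and put

$$v_t=\operatorname{Var}(V_t\mid U_t),\quad \gamma_t=\operatorname{Cov}(V_t,V'_t\mid U_t),\quad a_t=e^{-v_t/2},\quad a'_t=e^{-\operatorname{Var}(V'_t\mid U_t)/2}.$$

Under (A1) these are bounded, and $w_t,a_t,a'_t\in[c,C]$, with constants depending only on $m$ and $\Lambda$. For a function $f$, define the observable *feature*

$$[f]_t=H(U_t)f(V_t,V'_t),\qquad H(u)=\prod_i\frac{\sin(u_i\log T)}{\pi u_i}.$$

If $U_t$ is empty, $H=w_t=1$. The *target* of the feature is $w_t\,\mathsf E[f(V_t,V'_t)\mid U_t=0]$. The Gaussian characteristic function gives the following targets.

| $f$ | $1$ | $\cos V$ | $\cos(\sqrt2V)$ | $\cos V'$ | $\cos V\cos V'$ | $\sin V\sin V'$ |
|---|---|---|---|---|---|---|
| target | $w$ | $wa$ | $wa^2$ | $wa'$ | $waa'\cosh\gamma$ | $waa'\sinh\gamma$ |

We also allow $f=\cos V-\nu$ for a deterministic $\nu\in[0,1]$. For an integer $1\le b\le T/4$, define the lagged product

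$$\langle x,y\rangle_b=\frac1{nb}\sum_{\substack{t,t'\in I\\ 3L\le t'-t<3L+b}}x_ty_{t'}.$$

**Lemma 1.** *Let $\zeta,\zeta'$ be features with targets $\mu,\mu'$, and let $T\ge T_0(m,\Lambda)$. Each of the following bounds holds with probability at least $1-e^{-\log^2T}$.*

*(I) Under (A1), $|\bar\zeta-\bar\mu|\le\ell T^{-1/2}$.*

*(II) Under (A1) and (A2),*
$$|\langle\zeta,\zeta'\rangle_b-\langle\mu,\mu'\rangle_b|\le\ell\big(T^{-1/2}(\|\mu\|+\|\mu'\|)+(Tb)^{-1/2}\big).$$

The proof, in Appendix C, uses no smoothness in time.

### B. Causal inference procedure

Two statistics test whether $v_t$ is constant:

$$\begin{aligned}
D_1&=\overline{[1]}\;\overline{[\cos(\sqrt2V)]}-\overline{[\cos V]}^{\,2},\\
D_3(b)&=\langle[1],[1]\rangle_b\langle[\cos V],[\cos V]\rangle_b-\langle[1],[\cos V]\rangle_b\langle[\cos V],[1]\rangle_b .
\end{aligned}\tag{2}$$

Two more test whether $\gamma_t$ vanishes:

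$$\begin{aligned}
D_2&=\langle[\cos V\cos V'],[1]\rangle_1-\langle[\cos V'],[\cos V]\rangle_1,\\
D_4(b)&=\langle[\sin V\sin V'],[\sin V\sin V']\rangle_b .
\end{aligned}\tag{3}$$

The statistics $D_1,D_2$ handle $\alpha\le1/4$, and $D_3,D_4$ handle $\alpha\ge1/4$.

Replacing the features in $D_1$ by their targets gives

$$\bar w\;\overline{wa^2}-\overline{wa}^{\,2}=\frac1{2n^2}\sum_{t,t'\in I}w_tw_{t'}(a_t-a_{t'})^2 .$$

Hence, when the bounds of Lemma 1(I) hold,

$$c\operatorname{var}(v)-C\ell T^{-1/2}\le D_1\le C\operatorname{var}(v)+C\ell T^{-1/2}. \tag{4}$$

So $D_1$ measures the variation of $v_t$ without estimating any individual $v_t$.

For a set $S$ of nodes, let $U^S_t=(X^k_{t-u}:k\in S,\ 0\le u\le p)$. For $j\notin S$ and $0\le h\le L$, the *stationarity probe* $(j,S,h)$ has

$$V_t=X^j_t+X^j_{t+h},\qquad U_t=U^S_t\cup U^S_{t+h}.$$

For $|h|\le L$, the *independence probe* $(j,k,h)$ has

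$$V_t=X^j_t,\qquad V'_t=X^k_{t+h},\qquad U_t=U^{PA(j)}_t.$$

We omit it if $V'_t$ occurs in $U_t$.

> **Algorithm 1** (test of $\mathcal M(\mathcal G,\mathcal E)$).
> Fix a causal ordering that begins with $\mathcal E$. Let $b$ range over the powers of two in $[1,T/4]$, and put $\tau_b=\ell^3(Tb)^{-1/2}$.
> 1. *Stationarity.* For each $j\notin\mathcal E$ and $0\le h\le L$, compute $D_1$ and $D_3(b)$ for the probe $(j,PA(j),h)$.
> 2. *Independence.* For each $j\notin\mathcal E$, each $k$ preceding $j$ and $|h|\le L$, compute $D_2$ and $D_4(b)$ for the probe $(j,k,h)$.
> 3. Reject if some $D_1$ or $D_2$ exceeds $\tau_1$, or some $D_3(b)$ or $D_4(b)$ exceeds $\tau_b$. Otherwise accept.

Each probe has bounded dimension. The next lemma, proved in Appendix D, shows that together they control the divergence of the entire trajectory.

**Lemma 2.** *Assume (A1) and (A2). Let $\delta^2$ be the maximum of $\operatorname{var}(v)$ over the stationarity probes and of $\|\gamma\|^2$ over the independence probes of Algorithm 1. Then*
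$$\kappa_T(P)\le CL(\delta^2+L/T),\qquad C=C(d,p,\Lambda).$$

### C. Feedback

The test also applies to time-varying structural autoregressions with constant innovation variances. Order the coordinates by time and then by node. For each $j$, fix a pattern $U^j_t$ of at most $m$ coordinates that precede $X^j_t$ and have lags at most $p$. Self-lags and lagged feedback are allowed. Consider the model

$$X^j_t=(\phi^j_t)^{\top}U^j_t+N^j_t, \tag{5}$$

where $N^j_t\sim\mathcal N(0,\sigma_j^2)$ is independent of all preceding coordinates.

**Proposition 1.** *Theorem 1 holds for model (5) if Algorithm 1 conditions on $U^j_t$, uses only $h=0$ in Step 1, and in Step 2 uses the coordinates $X^k_{t+h}$, $-L\le h\le0$, that precede $X^j_t$.*

The proof is in Appendix D. We claim no matching lower bound for (5).

## IV. Extension to Unknown Networks

### A. Model identifiability

Corollary 1 retains every graph that fits. We now give conditions under which the generating graph can be singled out. Attach a *gain* $\xi_{kj}\in[-1,1]$ to each edge, and let

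$$X^j_t=\sum_{k\in PA(j)}\xi_{kj}\Phi^{k\to j}_t(\mathsf B)X^k_t+N^j_t,\qquad 1\le j\le d. \tag{6}$$

The noises are independent, and they are stationary at non-root nodes. The roots are unknown and may be nonstationary. Only the bounds $s\ge1$ and $p$ are known.

**Assumption 1.** Condition (A1) holds for every gain vector in the cube.

For a fixed network this holds, for some $\Lambda$, whenever the coefficients are bounded and the noises satisfy (A1), because the matrix of filters is bounded and nilpotent. Conditions (A2) and (A3) are not needed in this section, and constants depend only on $s,p,\Lambda$.

For an edge $k\to j$, let $W_t=\Phi^{k\to j}_t(\mathsf B)N^k_t$ be the signal that it transmits in isolation. Define its nonstationarity $\eta_T(k\to j)$ by

$$\eta_T(k\to j)^2=\max_{0\le h\le L}\operatorname{var}\big(t\mapsto\operatorname{Var}(W_t+W_{t+h})\big).$$

Write $\Delta(j,S,h)=\operatorname{var}(v)$ for the stationarity probe $(j,S,h)$. Put $q=4(s+2)(2m+1)$ and $M=(d\log T)^{(s+5)q}$.

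The next lemma says that the rest of the network rarely cancels the nonstationarity of an edge or a root. It is a quantitative, finite-window counterpart of the conditions assumed in [1, Assumption 1] and [6, Theorem 2].

**Lemma 3.** *Under Assumption 1, for $T\ge T_0(s,p,\Lambda)$, the following hold outside a set of gains of relative volume at most $(\log T)^{-2}$, for all $j$ and all $S\not\ni j$ with $|S|\le s$.*

*(I) If $k\in PA(j)\setminus S$, then $\max_h\Delta(j,S,h)\ge\eta_T(k\to j)^2/M$.*

*(II) If $j$ is a root, then $\Delta(j,S,h)\ge\Delta(j,\varnothing,h)/M$ for all $0\le h\le L$.*

*Proof.* Fix $j,S,h$, and also $k$ in case (I). Let $A=S\cup\{j,k\}$ in case (I) and $A=S\cup\{j\}$ in case (II). Let $\xi'$ collect the at most $s(s+2)$ gains of edges pointing into $A$, and fix all other gains. If $\xi'$ is empty, we are in case (II), $X^j$ is independent of $X^S$, and there is nothing to prove.

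A directed path enters each node at most once. Every covariance is therefore a polynomial in $\xi'$ of degree at most $2(s+2)$. Write $v_t=f_t/g_t$, where $f_t=\det\operatorname{Cov}((U_t,V_t))$ and $g_t=\det\operatorname{Cov}(U_t)\in[c,C]$. The polynomial

$$\Pi(\xi')=\frac1{2n^2}\sum_{t,t'\in I}(f_tg_{t'}-f_{t'}g_t)^2$$

has degree at most $q$. On the cube it satisfies $c\,\Delta(j,S,h)\le\Pi\le C\Delta(j,S,h)$.

Let $\xi'_0$ be zero, except that $\xi_{kj}=1$ in case (I). At this point $X^S=N^S$ is independent of $X^j$. Moreover $X^j=W+N^j$ in case (I), and $X^j=N^j$ in case (II). The value $\Delta_0$ of $\Delta(j,S,h)$ at $\xi'_0$ is thus the $h$th term in the definition of $\eta_T^2$, or $\Delta(j,\varnothing,h)$, respectively.

We use the inequality of Brudnyi and Ganzburg [17]. If $\Pi$ is a polynomial of degree at most $q$, $\Omega\subset\mathbb R^r$ is a convex body, and $F\subset\Omega$ has positive measure, then

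$$\sup_\Omega|\Pi|\le\big(4r|\Omega|/|F|\big)^q\sup_F|\Pi| .$$

Take $F=\{\xi':\Delta(j,S,h)<\Delta_0/M\}$, which is empty if $\Delta_0=0$. Otherwise $\sup_\Omega\Pi\ge c\Delta_0$ and $\sup_F\Pi\le C\Delta_0/M$, so $F$ has relative volume at most $CM^{-1/q}$.

Integrate over the other gains, and sum over the at most $Cd^{s+1}L$ choices of $(j,S,k,h)$. The total is at most $Cd^{s+1}L(d\log T)^{-s-5}\le(\log T)^{-2}$. ∎

### B. Model estimation

> **Algorithm 2** (unknown network). For each node $j$:
> 1. For each $S\not\ni j$ with $|S|\le s$, let $D(j,S)$ be the maximum of $D_1$ over the probes $(j,S,h)$, $0\le h\le L$.
> 2. If $\min_SD(j,S)>\tau_1$, give $j$ no parents.
> 3. Otherwise, give $j$ the parents $\bigcap\{S:D(j,S)\le\ell M\tau_1\}$.

For fixed $s$ and $p$, this takes $O(d^{s+1}T\log^2T)$ operations.

**Theorem 3.** *Consider (6) under Assumption 1. There are $K=K(s,p)$ and $T_0=T_0(s,p,\Lambda)$ with the following property. Let $T\ge\max(T_0,d)$, and let the gains lie outside the exceptional set of Lemma 3. With probability at least $1-T^{-2}$, Algorithm 2 returns no false edge, and it returns every edge with*
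$$\eta_T(k\to j)\ge T^{-1/4}(d\log T)^K .$$

*Proof.* Take $K=(s+5)q+6m+15$, so that $(d\log T)^K\ge\ell^3M$. At most $3d^{s+1}(L+1)$ averages are used. By Lemma 1(I), (4) holds for all probes with probability at least $1-T^{-2}$.

Suppose $j$ is not a root. For $S=PA(j)$, the variance $v_t=\operatorname{Var}(N^j_t+N^j_{t+h})$ is constant, so $D(j,PA(j))\le\tau_1$. Step 3 is reached and returns a subset of $PA(j)$. Now let $k\to j$ satisfy the stated bound. For every $S\not\ni k$, Lemma 3(I) and (4) give

$$D(j,S)\ge c\ell^3M\tau_1-\tau_1>\ell M\tau_1 .$$

So $k$ lies in every set of the intersection.

Suppose $j$ is a root and Step 3 is reached. Then some $S$ has $\Delta(j,S,h)\le C\tau_1$ for all $h$. Lemma 3(II) and (4) give $D(j,\varnothing)\le CM\tau_1\le\ell M\tau_1$. The intersection is therefore empty. ∎

Applying the Borel–Cantelli lemma along powers of two, first to the gains and then to the data, gives strong consistency.

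**Corollary 2.** *Fix a network satisfying Assumption 1, with $\liminf_T\eta_T>0$ on every edge. Run Algorithm 2 on the first $2^{\lfloor\log_2T\rfloor}$ observations. For Lebesgue-almost every gain vector, almost surely, the output equals $\mathcal G$ for all large $T$.*

**Remark 3.** The exceptional set depends on the filters and the noise laws, and it cannot be dispensed with. In Example 1, take $|\phi_t|\le1/2$ and change the variance of $X_t$ to $1/(1-\phi_t^2)$. At gain one, the law is then symmetric in $X$ and $Y$.

The power $T^{-1/4}$ in Theorem 3 is also necessary (see Appendix B).

**Proposition 2.** *Write a nondegenerate, correlated, i.i.d. Gaussian pair both as $Y_t=\phi X_t+N_t$ and as $X_t=\tilde\phi Y_t+\tilde N_t$, with independent noise in each case. Form forward and backward models by multiplying $\phi$, respectively $\tilde\phi$, by $1+\sigma_t\theta_T$. Here the signs $\sigma_t=\pm1$ take each value on at least a third of $I$, and $0<\theta_T=o(T^{-1/4})$. These models have $\eta_T\asymp\theta_T$, and every rule for orienting the edge errs with probability at least $1/2-o(1)$ under one of them.*

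## Appendix A: Proof of Theorem 1

We apply Lemma 1 to $O(L\log T)$ averages and products, all specified deterministically. Its bounds hold simultaneously with probability at least $1-T^{-2}$, and we work on that event. Write $g=3L$.

*Expansions.* The statistic $D_1$ satisfies (4). With $\omega_t=w_ta'_tw_{t+g}\in[c,C]$, Lemma 1(II) gives

$$D_2=\frac1n\sum_{t,\,t+g\in I}\omega_t\,(a_t\cosh\gamma_t-a_{t+g})+O(\ell T^{-1/2}). \tag{7}$$

Since $n\ge2(g+b)$, each $t\in I$ belongs to at least $b$ of the pairs defining $\langle\cdot,\cdot\rangle_b$. There are at most $nb$ pairs, so $\langle w,w\rangle_b\in[c,C]$.

For $D_3(b)$, put $\nu=\langle w,wa\rangle_b/\langle w,w\rangle_b\in[0,1]$. The feature $\zeta=[\cos V-\nu]$ has target $\mu=w(a-\nu)$, and $\langle w,\mu\rangle_b=0$. By bilinearity,

$$D_3(b)=\langle[1],[1]\rangle_b\langle\zeta,\zeta\rangle_b-\langle[1],\zeta\rangle_b\langle\zeta,[1]\rangle_b .$$

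Lemma 1 and the Cauchy–Schwarz inequality give

$$\langle[1],[1]\rangle_b\in[c,C],\qquad|\langle[1],\zeta\rangle_b|\le C\ell T^{-1/2},\qquad|\langle\zeta,[1]\rangle_b|\le C(\|\mu\|+\ell T^{-1/2}).$$

Therefore, for some $\rho\in[c,C]$,

$$D_3(b)=\rho\,\langle\mu,\mu\rangle_b+O\big(\ell T^{-1/2}\|\mu\|+\ell^2(Tb)^{-1/2}\big). \tag{8}$$

The statistic $D_4(b)$ satisfies (8) with $\rho=1$ and $\mu=waa'\sinh\gamma$. In these two cases we have $\|\mu\|^2\ge c\operatorname{var}(v)$ and $\|\mu\|^2\ge c\|\gamma\|^2$, respectively.

*Part (I).* Under (1), the process $N^j$ is independent of every process that precedes $j$. Hence $v_t$ is constant for every probe used, and $\gamma_t=0$ for every independence probe. The main terms in (4), (7) and (8) vanish, and the error terms are below the thresholds.

*Part (II).* Suppose that the test accepts. We show that

$$\delta^2\le C\ell^3T^{-\beta(\alpha)}. \tag{9}$$

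Lemma 2 then gives $\kappa_T(P)<\ell^4T^{-\beta(\alpha)}$, which proves the claim.

The quantities $w_t,a_t,a'_t,\gamma_t$ are smooth functions of a covariance matrix of bounded size. By (A1), this matrix lies in a compact convex set of positive definite matrices. By (A3), each of these sequences, and hence also $\omega$ and $\mu$, changes by at most $C(|t-t'|/T)^\alpha$ between times $t$ and $t'$.

First let $\alpha\le1/4$. By (4), $\operatorname{var}(v)\le C\tau_1$ for all stationarity probes. The same holds for independence probes, whose $v_t$ is a quarter of that of the probe $(j,PA(j),0)$. Split the main term of (7) as

$$\frac1n\sum\omega_ta_t(\cosh\gamma_t-1)+\frac1n\sum\omega_t(a_t-a_{t+g}).$$

The first part is at least $c\|\gamma\|^2-CL/T$. By summation by parts, the second equals

$$\frac1n\sum_{t-g,\,t+g\in I}(\omega_t-\omega_{t-g})(a_t-\bar a)+O(L/T).$$

Its absolute value is at most $C(L/T)^\alpha\operatorname{var}(v)^{1/2}+CL/T$. Since $D_2\le\tau_1$,

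$$\|\gamma\|^2\le C\big(\tau_1+(L/T)^\alpha\tau_1^{1/2}\big)\le C\ell^3T^{-1/4-\alpha}.$$

Together with the bound on $\operatorname{var}(v)$, this proves (9).

Now let $\alpha\ge1/4$. The identity $2\mu_t\mu_{t'}=\mu_t^2+\mu_{t'}^2-(\mu_t-\mu_{t'})^2$ and the count of pairs give

$$\langle\mu,\mu\rangle_b\ge\tfrac12\|\mu\|^2-C\big((g+b)/T\big)^{2\alpha}.$$

Insert this in (8), and absorb the term $\ell T^{-1/2}\|\mu\|$ by the arithmetic–geometric mean inequality. Acceptance then implies

$$\|\mu\|^2\le C\ell^3(Tb)^{-1/2}+CL^2(b/T)^{2\alpha}.$$

Choose a power of two $b$ within a factor two of $T^{(4\alpha-1)/(4\alpha+1)}$. Both terms are at most $C\ell^3T^{-4\alpha/(4\alpha+1)}$, which proves (9). ∎

## Appendix B: Proofs of Theorem 2 and Proposition 2

Choose an exogenous node, with process $X$, and a non-exogenous node, with process $Y$. Let all other nodes be independent standard white noises. In both constructions below, the pairs $(X_{t+1},Y_t)$ are independent over $t$. Let $\rho_t$ be their correlation.

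*Distance from the model.* Let $Q\in\mathcal M(\mathcal G,\mathcal E)$. For $t>dp$, the variable $Y_t$ is a function of $X^{\mathcal E}_1,\dots,X^{\mathcal E}_t$ and of noises independent of $X^{\mathcal E}$. So under $Q$, $X^{\mathcal E}_{t+1}$ is conditionally independent of $Y_{dp+1},\dots,Y_t$ given $X^{\mathcal E}_1,\dots,X^{\mathcal E}_t$.

Discard all other coordinates, apply the chain rule in time order, and keep only the terms for $X^{\mathcal E}_{t+1}$. Each is at least the conditional mutual information, under $P$, between $X^{\mathcal E}_{t+1}$ and $Y_{dp+1},\dots,Y_t$. That information is $-\frac12\log(1-\rho_t^2)$. Hence

$$\kappa_T(P)\ge\frac1{2T}\sum_{t=dp+1}^{T-1}\rho_t^2 . \tag{10}$$

It now suffices to construct two priors on $\mathcal P_T(\alpha,\Lambda)$ whose mixtures have total variation distance tending to zero. The first must be supported on the model, and the second must satisfy $\kappa_T\ge\varepsilon_T$ with probability tending to one. Below, $C_0$ is a sufficiently large constant.

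*The case $\alpha\le1/4$.* Let $r=T^{-\alpha}$ and $\theta=C_0\varepsilon_T/r=o(T^{-1/4})$. For $u\in[0,1]$, put $z(u)=\sin\pi u$ and $f=2(z^2)'$. For $\sigma=\pm1$, define

$$J_\theta(u,\sigma)=\begin{pmatrix}1+ru&\sigma\sqrt{r\theta}\,z(u)\\ \sigma\sqrt{r\theta}\,z(u)&1+\theta f(u)\end{pmatrix}.$$

Its eigenvalues lie in $[1/2,3]$. Draw $(u_t,\sigma_t)$ independently over $t$, with density proportional to $(\det J_\theta)^{-1/2}$. Give $(X_{t+1},Y_t)$ the precision matrix $J_\theta(u_t,\sigma_t)$.

The null prior is the same construction with $\theta=0$. There $Y$ is a white noise independent of the exogenous process $X$, so every law drawn lies in the model.

Since $\theta\le r$, all covariances vary over time by at most $Cr$. They vanish beyond lag one. Both priors are thus supported on $\mathcal P_T(\alpha,\Lambda)$. Under the alternative, $\rho_t^2\ge r\theta z(u_t)^2/4$. By (10) and Chebyshev's inequality, $\kappa_T\ge cr\theta\ge\varepsilon_T$ with probability tending to one.

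The mixture density of one pair is proportional to

$$F_\theta(x,y)=\int_0^1e^{-((1+ru)x^2+y^2)/2}\,e^{-\theta f(u)y^2/2}\cosh\big(\sqrt{r\theta}\,z(u)xy\big)\,du .$$

For small $\theta$, Taylor's theorem gives, uniformly in $u$ and $r\le1$,

$$e^{-\theta fy^2/2}\cosh\big(\sqrt{r\theta}\,zxy\big)=1+\frac{\theta y^2}2\,(rz^2x^2-f)+O\big(\theta^2e^{(x^2+y^2)/8}\big).$$

The first-order term integrates to zero. Indeed $z(0)=z(1)=0$, so integration by parts gives

$$\int_0^1rx^2z^2e^{-rux^2/2}\,du=\int_0^12(z^2)'e^{-rux^2/2}\,du .$$

Hence $|F_\theta/F_0-1|\le C\theta^2e^{(x^2+y^2)/8}$. We also have $F_0\le e^{-(x^2+y^2)/2}$ and $\int F_0\ge c$. The normalizing constants therefore have ratio $1+O(\theta^2)$, and the normalized densities have $\chi^2$ divergence at most $C\theta^4$.

The observations of $X$ and $Y$ are a function of $T+1$ independent pairs. Their $\chi^2$ divergence is at most $(1+C\theta^4)^{T+1}-1\to0$.

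*The case $\alpha\ge1/4$.* Let $b=\lceil T^{(4\alpha-1)/(4\alpha+1)}\rceil$ and $\theta^2=C_0\varepsilon_T$. Divide time into blocks of length $b$, and give each block an independent uniform sign $\sigma$. At the $i$th time $t$ of a block, put $\psi_t=\sigma\theta\sin(\pi i/(b+1))$. Let

$$X_{t+1}=\psi_tY_t+Z_t,$$

where $Y$ and $Z$ are independent standard white noises. The null law has $\psi=0$.

Because $\theta\le(b/T)^\alpha$,

$$|\psi_t-\psi_{t'}|\le C\theta\min(1,|t-t'|/b)\le C(|t-t'|/T)^\alpha .$$

These laws thus belong to $\mathcal P_T(\alpha,\Lambda)$, and (10) gives $\kappa_T\ge c\theta^2\ge\varepsilon_T$.

Under the null, the likelihood ratios of two sequences $\psi,\psi'$ have expected product $\prod_t(1-2\psi_t\psi'_t)^{-1/2}$. Use $(1-2x)^{-1/2}\le e^{x+2x^2}$ for $|x|\le1/4$, and average over the signs. Each block contributes a factor at most $\cosh(b\theta^2)e^{2b\theta^4}\le e^{3b^2\theta^4}$. Consequently

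$$\chi^2\le\exp(CTb\theta^4)-1. \tag{11}$$

This tends to zero, and Theorem 2 follows. ∎

*Proof of Proposition 2.* In the forward model, $W_t$ is independent over time and $\operatorname{Var}(W_t)$ is proportional to $1+\theta_T^2+2\sigma_t\theta_T$. Thus $\eta_T\asymp\theta_T$, and the same holds backward.

Draw the signs independently and uniformly. They are balanced as required with probability tending to one. After rescaling, the forward pair $(Y_t-\phi X_t,X_t)$ has the form just considered, with $b=1$ and $\theta\asymp\theta_T$. By (11), the forward mixture approaches the original i.i.d. law in total variation. By symmetry, so does the backward mixture. The two error probabilities therefore sum to at least $1-o(1)$. ∎

## Appendix C: Proof of Lemma 1

*Bias.* Each $f$ is a bounded combination of at most two functions $\cos Z$, where $Z=zV_t+z'V'_t$. Let $r=\dim U_t$. The Fourier representation of $H$ gives

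$$\mathsf E[H(U_t)\cos Z]=(2\pi)^{-r}\int_{[-\log T,\log T]^r}e^{-\operatorname{Var}(\omega^\top U_t+Z)/2}\,d\omega .$$

Taken over all of $\mathbb R^r$, the right side equals $w_te^{-\operatorname{Var}(Z\mid U_t)/2}$, by completing the square. This is the target. The coordinates of $Z$ do not occur in $U_t$, so $\operatorname{Var}(\omega^\top U_t+Z)\ge|\omega|^2/\Lambda$. Hence

$$|\mathsf E\zeta_t-\mu_t|\le Ce^{-\log^2T/(4\Lambda)}\le T^{-2}. \tag{12}$$

*Fluctuations.* We use two standard facts about a Gaussian vector $G$ with covariance at most $\Lambda$ times the identity, and smooth functions with bounded gradients.

- The Maurey–Pisier inequality [18] gives $\|F(G)-\mathsf EF(G)\|_{L^k}\le C\sqrt{\Lambda k}\,\big\||\nabla F(G)|\big\|_{L^k}$ for $k\ge2$.
- For subvectors $G_1,G_2$, the Gaussian covariance identity [19] gives $|\operatorname{Cov}(F_1(G_1),F_2(G_2))|\le\sup|\nabla F_1|\,\sup|\nabla F_2|\,\|\operatorname{Cov}(G_1,G_2)\|_{\rm op}$.

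Each $\zeta_t$ involves at most $m+3$ coordinates, and each coordinate enters at most $m+3$ of the $\zeta_t$. Every partial derivative is $O((\log T)^{m+1})$. With $A=C(\log T)^{m+1}$, it follows that for all real $y_t$,

$$\Big|\sum_ty_t\nabla\zeta_t\Big|\le A\Big(\sum_ty_t^2\Big)^{1/2}. \tag{13}$$

Take $k=\log^2T$. For any $J\subset I$, the first fact and (13) give

$$\Big\|\sum_{t\in J}(\zeta_t-\mathsf E\zeta_t)\Big\|_{L^k}\le CA\sqrt{k|J|}. \tag{14}$$

A random variable exceeds $e$ times its $L^k$ norm in absolute value with probability at most $e^{-k}$. Together with (12), this proves (I).

For (II), let $F=\langle\zeta,\zeta'\rangle_b$. Then

$$\nabla F=\frac1n\sum_t\big(y'_t\nabla\zeta_t+y_t\nabla\zeta'_t\big).$$

Here $y'_t$ is $1/b$ times the sum of the at most $b$ values of $\zeta'$ paired with $\zeta_t$, and $y_t$ is defined symmetrically. By (14), $\|y_t\|_{L^k}\le|\mathsf Ey_t|+CA\sqrt{k/b}$. By Cauchy–Schwarz, $\|\mathsf Ey\|\le\|\mathsf E\zeta\|$. The same bounds hold for $y'$ and $\zeta'$. The first fact, (13), and Minkowski's inequality in $L^{k/2}$ now give

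$$\|F-\mathsf EF\|_{L^k}\le CA\sqrt{k/n}\,\Big(\|\mathsf E\zeta\|+\|\mathsf E\zeta'\|+A\sqrt{k/b}\Big).$$

Paired features involve times at least $L$ apart. By the second fact and (A2), their covariance is at most $CA^2e^{-L/\Lambda}$. With (12), this gives $\mathsf EF=\langle\mu,\mu'\rangle_b+O(T^{-2})$. Since $A^2k=o(\ell)$, (II) follows from the same tail bound. ∎

## Appendix D: Proofs of Lemma 2 and Proposition 1

*A fitted law.* For $j\notin\mathcal E$ and $p<t\le T$, let

$$R^j_t=X^j_t-\mathsf E[X^j_t\mid U^{PA(j)}_t].$$

For all other observed coordinates, let $R^j_t=X^j_t$. Then $R=(\mathrm{Id}-\Phi)X$. By (A1) the matrix $\Phi$ has bounded entries. It has boundedly many nonzero entries in each row and column, and $\Phi^d=0$. So $\mathrm{Id}-\Phi$ and its inverse have bounded norms. Hence $\Sigma=\operatorname{Cov}(R)$ has eigenvalues in $[c,C]$. By (A2), its entries at lag $h$ are $O(e^{-|h|/\Lambda})$.

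For $j\notin\mathcal E$, define

$$r_j(h)=\frac1T\sum_{t=1}^{T-|h|}\operatorname{Cov}(R^j_t,R^j_{t+|h|}),$$

with $r_j(h)=0$ for $|h|\ge T$. Its Fourier transform is $T^{-1}\mathsf E\big|\sum_tR^j_te^{it\omega}\big|^2\in[c,C]$. It is therefore the autocovariance of a stationary Gaussian process.

Let $Q\in\mathcal M(\mathcal G,\mathcal E)$ have these noise autocovariances, the filters $\Phi$ (zero outside $p<t\le T$), and the exogenous law of $P$. Under $Q$, the covariance $\Sigma_0$ of $R$ is block diagonal with eigenvalues in $[c,C]$. Its exogenous block equals that of $\Sigma$. If $\lambda_i$ are the eigenvalues of $\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$, then

$$\mathrm{KL}(P_T\|Q_T)=\frac12\sum_i(\lambda_i-1-\log\lambda_i)\le C\|\Sigma-\Sigma_0\|_{\rm F}^2 . \tag{15}$$

*Bounding the entries.* Put $B=T\delta^2+L$. Lags $|h|>L-p$ contribute at most $CTe^{-L/\Lambda}\le1$ to (15). It suffices to show that each pair of nodes contributes at most $CB$ at each remaining lag.

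Let $j\notin\mathcal E$, let $k$ precede $j$, and let $|h|\le L$. For $t\in I$, $\operatorname{Cov}(R^j_t,X^k_{t+h})$ equals $\gamma_t$ for the probe $(j,k,h)$, or is zero if that probe was omitted. Only $2L$ times lie outside $I$. Summing over the observed times, we get

$$\sum_t\operatorname{Cov}(R^j_t,X^k_{t+h})^2\le CB. \tag{16}$$

The residual $R^k_{t+h}$ is a bounded combination of coordinates $X^l_{t+h-u}$, where $l$ precedes $j$ and $0\le u\le p$. So (16) handles all off-diagonal blocks.

For a diagonal block, take the stationarity probe $(j,PA(j),h)$ with $0\le h\le L-p$. Put $Z_t=R^j_t+R^j_{t+h}$. For $t\in I$ we have $v_t=\operatorname{Var}(Z_t\mid U_t)$, and thus

$$0\le\operatorname{Var}(Z_t)-v_t\le\Lambda\,|\operatorname{Cov}(Z_t,U_t)|^2 .$$

These differences are bounded, and by (16) they sum to at most $CB$. Their squares therefore also sum to at most $CB$. Since $\operatorname{var}(v)\le\delta^2$, the sequence $\operatorname{Var}(Z_t)$, $1\le t\le T-h$, lies within squared Euclidean distance $CB$ of a constant.

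The case $h=0$ gives the same conclusion for $\operatorname{Var}(R^j_t)$. By polarization it holds for $\operatorname{Cov}(R^j_t,R^j_{t+h})$. The best constant is the average over $t$, which differs from $r_j(h)$ by $O(L/T)$. The contribution is again at most $CB$, and Lemma 2 follows. ∎

*Proof of Proposition 1.* Under (5), the stated probes have constant $v_t$ and zero $\gamma_t$. Appendix A therefore applies once Lemma 2 is established for this model.

Define $R^j_t$ and $B$ as above, conditioning on $U^j_t$. Let $e_{jt}=\operatorname{Var}(R^j_t)$, and let $f_{jt}$ be the variance of $X^j_t$ given all preceding observed coordinates. Both lie in $[1/\Lambda,\Lambda]$. Let $Q$ have the fitted coefficients and $\sigma_j^2=T^{-1}\sum_te_{jt}$. The chain rule gives

$$\mathrm{KL}(P_T\|Q_T)=\frac12\sum_{j,t}\Big(\log\frac{\sigma_j^2}{f_{jt}}+\frac{e_{jt}}{\sigma_j^2}-1\Big)\le C\sum_{j,t}\big((e_{jt}-f_{jt})+(e_{jt}-\sigma_j^2)^2\big).$$

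The squared terms sum to at most $CB$, by the stationarity probes. Also,

$$0\le e_{jt}-f_{jt}\le\Lambda\sum\operatorname{Cov}(R^j_t,X^k_{t+h})^2,$$

where the sum is over the preceding observed coordinates. The independence probes control the lags up to $L$, as in (16), and (A2) controls the rest. The total is at most $CLB$, as required. ∎
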